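# Effective Dimensions Are Tractable for Polytrees and #P-Hard One Node Away from Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Kočka showed that the effective dimension of a tree-structured Bayesian network can be assembled from the effective dimensions of latent class models. We show where this approach stops. Take a regular hierarchical latent class (HLC) model, hide some of its leaves, and give the hidden leaves one common observed binary child. We prove that computing the effective dimension of such a network from its graph and cardinalities is #P-hard under Turing reductions, even when the cardinalities are written in unary. The cardinalities are not bounded by a constant, and the new node has many parents. The difficulty lies inside the HLC model: the generic rank of one of its flattenings is already #P-hard to compute.

We also prove an exact formula that reduces any polytree, with any in-degrees and any set of observed nodes, to small latent class models. The formula can be evaluated in randomized polynomial time.

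## 1. Introduction

An HLC model is a Bayesian network on a rooted tree whose leaves are observed and whose other nodes are latent. When it has a single latent node, it is called a latent class (LC) model. The complexity of a latent variable model is measured by its effective dimension, the generic rank of the Jacobian of its observed distribution (Geiger *et al.*, 1996). This number replaces the parameter count in the BICe score.

The Jacobian has exponentially many rows. Zhang and Kočka (2004) avoided it for HLC models by cutting the tree at an edge and relating the effective dimension of the whole to those of the two parts. They extended the method to all tree models. A similar method was developed for polytrees (Kočka and Zhang, 2003; Chen *et al.*, 2005). To our knowledge it ends at certain "primitive" polytrees, for which an upper bound is given.

How much further can decomposition go? One would not expect it to handle all graphs, since dimension formulas for general graphs involve counts of connected sets of nodes (Drton and Richardson, 2008; Evans, 2018). But such counts are easy for graphs that are close to trees, so one might hope for a method that tolerates a few extra nodes.

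In this paper we prove that one extra binary node makes the problem #P-hard. We also give a complete decomposition for polytrees. If networks are classified by the number of nodes that must be deleted to break all undirected cycles, the problem is therefore tractable at zero and #P-hard at one.

The hardness comes from flattenings, the matrices obtained by arranging the observed distribution according to a bipartition of the observed variables. When all variables of a tree have the same cardinality, the generic rank of a flattening is given by a minimum cut (Casanellas and Fernández-Sánchez, 2011; Snyman *et al.*, 2021). Cui *et al.* (2016) studied the corresponding rank for tensor networks under the name *quantum max-flow*. They showed that it can be smaller than the minimum cut, and left open whether it can be computed efficiently (their Remark 3.4). Gesmundo *et al.* (2024) determined it in many cases for a tree with two internal nodes. We show that it is #P-hard on trees.

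Sections 2 and 3 fix the definitions and the measure of cost. Section 4 states the hardness theorem, and Section 5 proves it. Polytrees are treated in Section 6. Section 7 lists what remains open.

## 2. Effective Dimensions and Flattening Ranks

We write $|X|$ for the cardinality of a variable $X$, $\Omega_{\mathbf A}$ for the set of joint states of a set $\mathbf A$ of variables, and $[m]$ for $\{0,\dots,m-1\}$. The *standard dimension* $ds(M)$ of a network $M$ is the number of free entries in its probability tables. The *effective dimension* $de(M)$ is the maximal rank of the Jacobian of the map from these entries to the joint table of the observed variables.

A matrix of polynomials has its maximal rank outside the zero set of some nonzero polynomial. We call such parameter values *generic*. Finitely many matrices thus attain their maximal ranks simultaneously, on a dense subset of any open set. In particular, $de(M)$ does not change if we allow negative parameters and keep only the sum-to-one constraints. It equals the dimension of the resulting set of observed tables.

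An HLC model is *regular* if the cardinality of each latent node is at most the product of the cardinalities of its neighbors divided by the largest of them, with strict inequality when the node has two neighbors and at least one of them is latent. Any HLC model can be made regular in polynomial time, by deleting latent nodes and lowering cardinalities. This keeps the observed distributions and does not increase $ds$ (Zhang and Kočka, 2004, Section 3.2).

Split the observed variables of an HLC model $M$ into two sets $\mathbf A$ and $\mathbf B$. The *flattening rank* $\rho(M,\mathbf A)$ is the maximal rank of the matrix $[P(\mathbf b,\mathbf a)]$. Let $M^{\mathbf A}$ be the network obtained by making the variables in $\mathbf A$ latent and adding an observed binary node $G$ with parent set $\mathbf A$. It describes a study in which a group of items is recorded only through one binary summary.

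**Lemma 1** $\rho(M,\mathbf A)\le de(M^{\mathbf A})\le \rho(M,\mathbf A)+ds(M)$.

**Proof**: The derivatives of $P(\mathbf b,G{=}1)$ and $P(\mathbf b,G{=}0)$ with respect to $P(G{=}1|\mathbf a)$ are $P(\mathbf b,\mathbf a)$ and $-P(\mathbf b,\mathbf a)$. So the columns of the Jacobian that belong to $G$ have the same rank as the flattening. There are $ds(M)$ other columns. □

## 3. The Cost of Computing Effective Dimensions

The effective dimension depends only on the graph, the cardinalities, and the set of observed nodes. These form the input. The *size* of a network is its number of arcs plus the sum of its cardinalities, so cardinalities are counted in unary. The standard dimension can be computed in time polynomial in the size, although its value may be exponential.

We will need the following standard variant of the random substitution method of Geiger *et al.* (1996).

**Lemma 2** *The effective dimension of an LC model can be computed in randomized time polynomial in its size. That of $M^{\mathbf A}$ can be computed in randomized time polynomial in its size and its standard dimension.*

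**Proof**: Let $n$ be the standard dimension and $J$ the Jacobian. Given one vector $z_i$ for each observed variable, put $\Psi(\theta,z)=\sum_{\mathbf y}P_\theta(\mathbf y)\prod_i z_i(y_i)$. The gradient of $\Psi$ in $\theta$ is $(\bigotimes_i z_i)^TJ$. Product vectors span the whole space. Hence the $n\times n$ matrix of gradients at $n$ separate choices of $z$ has generic rank $de$.

The minors of this matrix have polynomial degree. By the Schwartz–Zippel lemma, substituting random integers of logarithmic length gives the generic rank with probability at least $2/3$. Since $\Psi$ is affine in each parameter, each derivative is a difference of two values of $\Psi$. A value is found by message passing in the tree. For $M^{\mathbf A}$ we do this once for each state of $\mathbf A$. □

## 4. HLC Models with One More Node

Here is our main result.

**Theorem 1** *Suppose we are given a regular HLC model $M$, with cardinalities in unary, and a set $\mathbf A$ of its observed variables. Each of the following tasks is #P-hard under polynomial-time Turing reductions:*

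*(a) computing $\rho(M,\mathbf A)$;*

*(b) computing $de(M^{\mathbf A})$.*

Deleting $G$ from $M^{\mathbf A}$ leaves a tree. Part (b) and Lemma 2 show that, unless NP = RP, no polynomial-time procedure can obtain the effective dimensions of these networks from those of polynomial-size LC models.

The table of $G$ is exponentially large in our reduction. By Lemma 2, any hardness result for $M^{\mathbf A}$ must have this feature, unless #P has randomized polynomial-time algorithms. Large tables alone do not cause hardness, however. Polytrees have them too, and are tractable by Section 6. Moreover, the model in part (a) has only polynomially many parameters.

Part (a) also limits our ability to compare HLC models. Say that $M'$ *algebraically includes* $M$ if every polynomial equation that holds for all observed distributions of $M'$ also holds for those of $M$. Ordinary inclusion implies this relation. Garzón Mora and Haase (2026) study its analogue for tree tensor networks.

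**Corollary 1** *Deciding algebraic inclusion between two regular HLC models, with cardinalities in binary, is #P-hard under Turing reductions.*

**Proof**: Let $M'_t$ have a root with $t$ states and two latent children of cardinalities $|\Omega_{\mathbf A}|$ and $|\Omega_{\mathbf B}|$. Let their children be $\mathbf A$ and $\mathbf B$ respectively, and make the model regular. Its observed distributions are the mixtures of $t$ products $P(\mathbf a)P(\mathbf b)$. These are Zariski dense among the matrices of rank at most $t$ whose entries sum to one. So $M'_t$ algebraically includes $M$ exactly when $\rho(M,\mathbf A)\le t$. Binary search on $t$ finds the rank. □

## 5. Proof of Main Result

The plan is to build a subtree that acts as a leaf with two different cardinalities at once. We attach $n$ such subtrees to a path that always has full rank. The flattening rank then becomes a sum of $2^n$ minima, from which one can count perfect matchings.

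### 5.1 Templates

A *template* $T$ is a tree with an integer *capacity*, at least 2, on each edge, and with each leaf labeled *input* or *output*. The capacity of a leaf is that of its edge. Internal nodes have degree at most four.

Assign to each internal node a real tensor with one index per incident edge, the index ranging over the capacity of the edge. Multiply the tensors and sum over the indices of the internal edges. The result is a matrix whose columns are indexed by the inputs and whose rows are indexed by the outputs. Its maximal rank $\rho(T)$ is the quantum max-flow of $T$. (Real and complex tensors give the same maximum.) We say that $T$ has *full rank* if $\rho(T)$ is the smaller of the number of rows and the number of columns.

**Lemma 3** *From a template $T$ with $N$ edges and capacities at most $c$, one can compute a regular HLC model $M$ and a set $\mathbf A$ with $\rho(M,\mathbf A)=\rho(T)$ and $ds(M)\le(2N+1)c^5$. This takes time polynomial in $N$ and $c$.*

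**Proof**: Place on each edge a variable whose cardinality is the capacity. The variables on leaf edges are observed, and $\mathbf A$ consists of those on input edges. Place at each internal node a latent variable whose states are the tuples of states of the incident edges, and join it to those edge variables. Root this tree at a node variable. It has at most $2N$ arcs, which gives the bound on $ds$.

Summing out the node variables expresses any observed distribution as a matrix of $T$. Conversely, take tensors with positive entries. Give each state of a node variable the weight prescribed by the tensor, and require it to agree with the adjacent edge variables. After normalization, this is a distribution that factorizes over the tree. Its observed table is proportional to the matrix of $T$. Positive tensors form an open set, so some of them attain $\rho(T)$. Finally, make the model regular. □

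### 5.2 Proof of Theorem 1

We use two kinds of building block.

A *conveyor* is specified by pairs $(a_1,b_1),\dots,(a_k,b_k)$, radices $d_1,\dots,d_L$, and a number $D$. Its internal nodes form a path whose edges have capacity $D$. Each of them carries one input and one output leaf. The path consists of $k$ consecutive *stages*. Stage $i$ begins with a *head*, which has input capacity $a_i$ and output capacity $b_i$. Then come $L$ *digit nodes*, the $l$-th of which has input and output capacity $d_l$. Put $R=d_1\cdots d_L$.

**Claim 1**: Suppose that $b_1\cdots b_k$ divides $R$, that $D\ge100\max_i(a_i+b_i)$, and that $\prod_{j\le i}a_j/b_j\in[\frac12,4]$ for all $i$. Then the conveyor has full rank, namely $R^k\min(\prod_i a_i,\prod_i b_i)$.

Let $\frac34v\le u\le v$. A *$(u,v)$-switch* takes the place of an output leaf of capacity $v$. The edge of that leaf now ends at an *inner node*, which has an input leaf of capacity 3 and an output leaf of capacity $2u$. An edge of capacity 2 joins the inner node to an *outer node*, which has an input leaf of capacity 4 and an output leaf of capacity 7.

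Suppose $T$ has $n$ distinguished output leaves, of capacities $v_1,\dots,v_n$. Let $T^*$ result from replacing the $i$-th one by a $(u_i,v_i)$-switch, for every $i$. For $S\subseteq\{1,\dots,n\}$, let $T_S$ result from $T$ by lowering $v_i$ to $u_i$ for $i\in S$.

**Claim 2**: If every $T_S$ has full rank, then $\rho(T^*)=6^n\sum_S\rho(T_S)$.

As an example, let $T$ be one node with an input of capacity 7 and an output of capacity 8. A $(6,8)$-switch gives rank $6(7+6)=78$, while the smallest product of capacities over a cut is 84.

The last ingredient is a counting problem. An *admissible list* consists of fractions $f_i=u_i/v_i\in[\frac34,1]$, $i=1,\dots,n$, whose product is at least $\frac12$. A *factored number* is a positive rational number given as a product of fractions in $[\frac12,2]$. All numerators and denominators are at least 2 and are written in unary. For an admissible list and a factored number $\tau$, put
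$$f_S=\prod_{i\in S}f_i,\qquad \Phi(\tau)=\sum_{S\subseteq\{1,\dots,n\}}\min(\tau,f_S).$$

**Claim 3**: Computing $\Phi(\tau)$ is #P-hard under Turing reductions.

It remains to compute $\Phi(\tau)$ with an oracle for task (a) or (b). If $\tau\le\frac12$, then $\Phi(\tau)=2^n\tau$. If $\tau\ge1$, then $\Phi(\tau)=\prod_i(1+f_i)$. So assume $\frac12<\tau<1$.

Order the factors of $\tau$ so that all partial products lie in $[\frac12,2]$. To do so, take a factor at most 1 when the current product is at least 1, and a factor above 1 otherwise. Once one kind runs out, the product moves monotonically to $\tau$. Write the ordered factors as $a_{n+1}/b_{n+1},\dots,a_k/b_k$, and put $a_i=b_i=v_i$ for $i\le n$.

Let $T$ be the conveyor with these pairs and with $D=100\max_i(a_i+b_i)$. Its radices are all the $u_i$, all the $b_i$, and $h$ copies of 2, where $h$ is chosen below. Distinguish the outputs of the first $n$ heads.

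In $T_S$, the partial products of Claim 1 lie in $[1,2]$ during the first $n$ stages. Afterwards they equal $1/f_S$ times a partial product of $\tau$, so they lie in $[\frac12,4]$. Thus Claim 1 applies to every $T_S$, and Claim 2 gives
$$\rho(T^*)=6^nR^k\,b_1\cdots b_k\;\Phi(\tau).\tag{1}$$
Apply Lemma 3 to $T^*$ to get $M$ and $\mathbf A$. Equation (1) proves part (a).

The capacities of $T^*$ are at most $D$, and its number of edges grows linearly with $h$. So the bound on $ds(M)$ in Lemma 3 is linear in $h$, with polynomial coefficients. Take the least $h$ for which $2^h$ exceeds this bound. Every $\rho(T_S)$ is divisible by $R$, so $\rho(T^*)$ is divisible by $2^h$. Lemma 1 now yields
$$\rho(T^*)=2^h\left\lfloor de(M^{\mathbf A})/2^h\right\rfloor .$$
Together with (1), this proves part (b). □

### 5.3 Proof of Claim 1

We begin with a lattice version of the classical dissection of one rectangle into another by sliding pieces along a diagonal.

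**Lemma 4** *Let $p,q$ be positive integers with $\frac14\le p/q\le4$. Let $S_t:\mathbb R^{[p]\times[q]}\to\mathbb R^{[q]\times[p]}$ send the basis vector $(x,y)$ to $(x-t,y+t)$ if that point is in $[q]\times[p]$, and to zero otherwise. Some linear combination of at most five of the maps $S_t$ is invertible.*

**Proof**: By transposition we may assume $p\ge q$. Put $U=\sum_{0\le j<p/q}S_{jq}$ and $V=S_{p-q}$. Both maps preserve $s=x+y$, so we consider one value of $s$ at a time.

If $s<p$, the source points have $\max(0,s-q+1)\le x\le s$, and the target points have $0\le x\le\min(q-1,s)$. Here $U$ acts as $x\mapsto x\bmod q$, which is a bijection.

If $s\ge p$, the source points have $s-q+1\le x\le p-1$, and the target points have $s-p+1\le x\le q-1$. Here $V$ is a bijection.

On each block, $\det(U+\lambda V)$ is therefore a nonzero polynomial in $\lambda$. Choose $\lambda$ to be a root of none of these polynomials. □

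**Proof of Claim 1**: We define a matrix $W$ of full rank and then show that the conveyor can produce it.

Let $\xi_i\in[a_i]$ and $\eta_i\in[b_i]$ be the input and output of the $i$-th head. Read the inputs of the digit nodes of stage $i$ as a number $y_i\in[R]$, least significant digit first. Read their outputs likewise as $z_i\in[R]$. The numbers $m_i=R\prod_{j\le i}a_j/b_j$ are integers, and $m_0=R$.

Start with $w_1=y_1$, and apply the following linear maps for $i=1,\dots,k$.

1. Send $(w_i,\xi_i)\in[m_{i-1}]\times[a_i]$ to the pair $(x_i,\eta_i)\in[m_i]\times[b_i]$ that satisfies $a_iw_i+\xi_i=b_ix_i+\eta_i$. This is a bijection.
2. If $i<k$, apply an invertible map $\sum_t\lambda_i(t)S_t$ from Lemma 4. It takes $(x_i,y_{i+1})\in[m_i]\times[R]$ to combinations of pairs $(z_i,w_{i+1})\in[R]\times[m_i]$.
3. If $i=k$, send $x_k$ to $z_k=x_k$ when $x_k<R$, and to the zero vector otherwise.

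Let $W$ be the composite. Every step but the last is invertible, so
$$\operatorname{rank}W=R^{k-1}b_1\cdots b_k\min(m_k,R)=R^k\min\Big(\prod_i a_i,\prod_i b_i\Big).$$
With $t_0=t_k=0$, the entries of $W$ are
$$\sum_{t_1,\dots,t_{k-1}}\ \prod_{i<k}\lambda_i(t_i)\prod_{i\le k}\chi_i ,$$
where $\chi_i$ is the indicator of the two conditions
$$0\le y_i+t_{i-1}<m_{i-1},\qquad a_i(y_i+t_{i-1})+\xi_i=b_i(z_i+t_i)+\eta_i.\tag{2}$$

Now view $W$ as a tensor with one index per path node, namely the pair formed by its input and output. Such a tensor is produced by a path with capacities $D$ provided that, for each edge of the path, the matrix obtained by grouping the indices before and after that edge has rank at most $D$. This is the tensor-train decomposition (Oseledets, 2011, Theorem 2.1).

Consider the edge that follows the head and the first $l$ digit nodes of stage $i$, where $0\le l\le L$. There are at most 25 choices of $(t_{i-1},t_i)$. For each of them, the corresponding part of $W$ is the product of $\chi_i$, a function of the earlier stages, and a function of the later stages. It suffices to show that $\chi_i$ has rank at most $4(a_i+b_i)$ across the edge.

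Put $\mu=d_1\cdots d_l$, and write $y_i=y'+\mu y''$ and $z_i=z'+\mu z''$ with $y',z'\in[\mu]$. The rows of $\chi_i$ are indexed by $(\xi_i,\eta_i,y',z')$.

- The first condition in (2) depends on the row only through two comparisons, of $y'$ with the residues of $-t_{i-1}$ and $m_{i-1}-t_{i-1}$ modulo $\mu$.
- The second depends on the row only through $\nu=a_iy'+\xi_i-b_iz'-\eta_i$. It can hold only if $\nu\equiv b_it_i-a_it_{i-1}\pmod\mu$. Since $-b_i\mu<\nu<a_i\mu$, this leaves at most $a_i+b_i$ values of $\nu$.

So $\chi_i$ has at most $4(a_i+b_i)$ distinct nonzero rows. □

### 5.4 Proof of Claim 2

We use the Kronecker form of a pair of matrices. Gesmundo *et al.* (2024) use such decompositions for trees with two internal nodes, and a related argument appears in Cui *et al.* (2016, Example 3.16). Let $K_j=(K_{j,0},K_{j,1})$ be the pair of $(j+1)\times j$ matrices given by $K_{j,s}e_i=e_{i+s}$.

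**Lemma 5** *A generic pair $(E_0,E_1)$ of $7\times4$ matrices becomes $K_1\oplus K_1\oplus K_2$ after changes of basis in $\mathbb R^4$ and $\mathbb R^7$.*

**Proof**: Consider the condition that the $7\times8$ matrix $(E_0,-E_1)$ has rank 7 and that its kernel is spanned by a vector $(x_2,x_1)$ with $x_1,x_2$ independent. The kernel vector is given by the maximal minors, so the condition says that certain polynomials do not all vanish. It holds for $K_1\oplus K_1\oplus K_2$, and hence generically.

Extend $x_1,x_2$ to a basis $x_1,\dots,x_4$. The eight vectors $E_sx_j$ span $\mathbb R^7$, and $E_1x_1=E_0x_2$. So the seven distinct ones form a basis. These two bases give the stated form. □

**Proof of Claim 2**: The tensor at an outer node is a pair $(E_0,E_1)$ as above. The tensor at an inner node is a pair of maps $F_0,F_1:\mathbb R^3\otimes\mathbb R^v\to\mathbb R^{2u}$. The switch acts as $C=E_0\otimes F_0+E_1\otimes F_1$. Up to the order of the tensor factors, the matrix of $T^*$ is
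$$(I\otimes C_1\otimes\dots\otimes C_n)(W\otimes I),$$
where $W$ is a matrix of $T$.

Changes of basis at leaves preserve rank. By Lemma 5, we may therefore replace each $C$ by $C^{(1)}\oplus C^{(1)}\oplus C^{(2)}$, where $C^{(j)}=\sum_sK_{j,s}\otimes F_s$. The matrix of $T^*$ then splits into $3^n$ diagonal blocks. Say that a block has *type* $S$ if it uses $C^{(2)}$ exactly for the switches in $S$. There are $2^{n-|S|}$ blocks of type $S$. We show that each has maximal rank
$$3^{n-|S|}\,6^{|S|}\rho(T_S).\tag{3}$$

For the upper bound, note that the block has $3^{n-|S|}6^{|S|}$ times as many columns as a matrix of $T_S$. Also, $C^{(1)}$ has rank at most $3v$, the dimension of its domain, and $C^{(2)}$ has rank at most $6u$, the dimension of its codomain. So the rank of the block is at most $3^{n-|S|}6^{|S|}$ times the number of rows of a matrix of $T_S$. Since $T_S$ has full rank, (3) is an upper bound.

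For the lower bound we choose the inner tensors according to $S$. The map $C^{(1)}$ is obtained by stacking $F_0$ and $F_1$. It is thus an arbitrary map $\mathbb R^{3v}\to\mathbb R^{4u}$, and for $i\notin S$ we make it injective.

For $i\in S$, take $F_s=K_{2,s}^T\otimes\Pi$, where $\Pi:\mathbb R^v\to\mathbb R^u$ keeps the first $u$ coordinates. Then $C^{(2)}=J\otimes\Pi$ with $J=\sum_sK_{2,s}\otimes K_{2,s}^T$. Writing $xy$ for $e_x\otimes e_y$, the map $J$ is
$$00\mapsto00,\quad 10\mapsto10,\quad 01\mapsto01+10,\quad 02\mapsto11,\quad 11\mapsto11+20,\quad 12\mapsto21 .$$
It is invertible. The rank of the block is therefore $3^{n-|S|}6^{|S|}$ times the rank of the matrix obtained from $W$ by applying $\Pi$ at the leaves in $S$. That matrix is an arbitrary matrix of $T_S$, so (3) is attained.

Generic tensors attain (3) in all blocks at once. Summing over the blocks proves the claim. □

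### 5.5 Proof of Claim 3

With numbers in binary, sums like $\Phi$ are #P-hard by the theorem of Bhattacharyya *et al.* (2023) on the total variation distance between product distributions. We give a direct proof for our setting. The obstacle is that we need a factored number exponentially close to 1. We use the oracle itself to find one.

For a factored number $\sigma>1$, put
$$\Delta(\tau,\sigma)=(\sigma+1)\Phi(\tau)-\sigma\Phi(\tau/\sigma)-\Phi(\tau\sigma).$$
A set $S$ contributes $\sigma f_S-\tau$ to $\Delta$ if $\tau/\sigma<f_S\le\tau$. It contributes $\sigma\tau-f_S$ if $\tau\le f_S<\tau\sigma$, and zero otherwise. Hence $\Delta>0$ exactly when some $f_S$ lies in the open interval $(\tau/\sigma,\tau\sigma)$.

We can also find such an $S$. Test whether one exists without $f_1$. If not, put 1 in $S$ and divide $\tau$ by $f_1$. In either case delete $f_1$ from the list and continue.

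For distinct primes $p$, the fractions $(p-1)/p$ are multiplicatively independent: in any relation, the largest prime involved could not cancel. The primes used below are the smallest that meet the stated bounds, so they have polynomial magnitude.

*Step 1. Given an integer $Q\ge1$, we can find a factored $\sigma$ with $1<\sigma\le1+1/Q$ in time polynomial in $\log Q$.*

Let $N$ be least with $2^N>Q$. Put $g_i=(p_i-1)/p_i$ for $N$ distinct primes $p_i\ge4N$. Any list that uses each $g_i$ at most twice is admissible. The $2^N$ subset products of the $g_i$ are distinct and lie in $[\frac12,1]$. So two of them have a ratio greater than 1 and at most $2^{1/(2^N-1)}\le1+1/Q$.

Start with $\sigma=2$. As long as $\sigma>1+1/Q$, this ratio or its inverse is a number
$$\kappa=g_i\prod_{j\ne i}g_j^{\epsilon_j}\in(1/\sigma,\sigma),\qquad \epsilon_j\in\{-1,0,1\},$$
for some $i$. To find such a number, try each $i$. Use the list with two copies of every $g_j$, $j\ne i$, and take $\tau=g_i^{-1}\prod_{j\neq i}g_j$. The ratios $f_S/\tau$ are exactly the products of the displayed form.

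By independence, $\kappa\ne1$. Inverting it if necessary, we have $1<\kappa<\sigma$. Replace $\sigma$ by $\min(\kappa,\sigma/\kappa)$, which lies in $(1,\sqrt\sigma]$. After $t$ rounds, $\sigma\le2^{2^{-t}}\le1+2^{-t}$. So there are at most $N$ rounds, and each adds at most $N$ factors to $\sigma$.

*Step 2. We can count perfect matchings.*

This problem is #P-hard for bipartite graphs (Valiant, 1979). Take a graph with $m\ge2$ edges. Give its vertices distinct primes $p_w\ge4m$, and put $g_w=(p_w-1)/p_w$. For an edge $e=\{w,w'\}$, let $f_e=g_wg_{w'}=u_e/v_e$. Since $f_e\ge1-1/(2m)$, the list is admissible. Put $\tau=\prod_wg_w$.

By independence, $f_S=\tau$ exactly when $S$ is a perfect matching. Otherwise $|f_S-\tau|\ge1/Q$, where $Q=\prod_ev_e\prod_wp_w$. Take $\sigma$ from Step 1. As $\tau\le1$, every point of $(\tau/\sigma,\tau\sigma)$ is at distance less than $1/Q$ from $\tau$. So only perfect matchings contribute to $\Delta(\tau,\sigma)$, and each contributes $(\sigma-1)\tau$. □

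## 6. Effective Dimensions of Polytrees

A *polytree* is a Bayesian network whose underlying undirected graph is a tree. Any of its nodes may be observed. All tree models are polytrees.

We first describe a counterpart of regularization. Attach to each arc $e=X\to Z$ a number $r_e$, initially $|X|$. For a node $X$, let $q_X$ and $p_X$ be the products of the $r_e$ over its incoming and outgoing arcs respectively. Let $s_X$ be $|X|$ if $X$ is observed and $\min(|X|,p_X)$ if it is latent. For $e=X\to Z$, put
$$\alpha_e=\begin{cases}|X|&X\text{ observed},\\ \min(|X|,\,q_Xp_X/r_e)&X\text{ latent},\end{cases}\qquad \beta_e=1+(s_Z-1)\,q_Z/r_e .$$
As long as some $r_e$ exceeds $\min(\alpha_e,\beta_e)$, lower it to that value and update the other quantities. Below we use the final values.

For a latent node $X$, put $q'_X=\min(q_X,|X|)$. Let $L_X$ be the LC model with $|X|$ classes that has one observed variable of cardinality $q'_X$ and one of cardinality $r_e$ for each outgoing arc $e$. Define
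$$\lambda_X=\begin{cases}q_X(|X|-1)+|X|\sum_{e\text{ out of }X}(r_e-1)&X\text{ observed},\\ de(L_X)-(q'_X-1)+(q_X-q'_X)(s_X-1)&X\text{ latent}.\end{cases}$$

**Theorem 2** *For every polytree $M$,*
$$de(M)=\sum_X\lambda_X-\sum_er_e(r_e-1).$$
*Consequently $de(M)$ can be computed in randomized time polynomial in the size of $M$.*

As an example, take $Y_1\to Y_2\leftarrow X\to Y_3\leftarrow Y_4$, with all variables binary and only $X$ latent. Every $r_e$ is 2, and the formula gives $3+4+3+4+3-8=9$. The standard dimension is 11.

**Proof of Theorem 2**: We follow the cutting strategy of Zhang and Kočka (2004), but cut at auxiliary variables. Negative parameters are allowed throughout. Insert in each arc $e=X\to Z$ a latent *link* with $r_e$ states. For the initial values of $r_e$, this does not change the set of observed tables.

The observed table can be written as $A_eB_e^T$. Here $A_e$ is the joint table of the observed variables on the side of $X$ and the link. The matrix $B_e$ is the conditional table of the observed variables on the side of $Z$ given the link. Both have one column per state of the link. We have $A_e\mathbf 1\ne0$ and $B_e^T\mathbf 1=\mathbf 1$.

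*Step 1: ranks.* Let $\tilde A_e$ be the conditional table of the outgoing links of $X$, together with $X$ if it is observed, given the incoming links. Let $\tilde B_e$ be the same table for $Z$. Arrange both with the link $e$ indexing the columns. Then $A_e$ is obtained by multiplying $\tilde A_e$ on the left by a Kronecker product. Its factors are the $A_f$ for the arcs into $X$, the $B_f$ for the other arcs out of $X$, and an identity matrix if $X$ is observed. The matrix $B_e$ is obtained from $\tilde B_e$ and the other arcs at $Z$ in the same way.

The matrix $\tilde A_e$ factors through $X$, and has $q_Xp_X/r_e$ rows if $X$ is latent. So its rank is at most $\alpha_e$.

If $r_e\le\alpha_e$, it has generic rank $r_e$. To see this, let the link copy the first $r_e$ states of $X$. When $X$ is observed, any positive table for $X$ then gives rank $r_e$. When $X$ is latent, assign to these states $x$ distinct pairs $(\mathbf i_x,\mathbf o_x)$ of states of the incoming links and of the other outgoing links. Let $x$ produce $\mathbf o_x$ with certainty. For each $\mathbf i$ that occurs, let $P(X|\mathbf i)$ be uniform on $\{x:\mathbf i_x=\mathbf i\}$. The rows $(\mathbf i_x,\mathbf o_x)$ form an invertible diagonal matrix.

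A column of $\tilde B_e$ consists of $q_Z/r_e$ blocks, one for each state of the other incoming links. Each block is an arbitrary affine combination of the $|Z|$ distributions that the states of $Z$ induce on its outgoing links (and on $Z$ itself, if observed). Their affine span has dimension at most $s_Z-1$, with equality generically. So the columns are arbitrary points of an affine space that misses the origin and generically has dimension $\beta_e-1$. The generic rank is $\min(r_e,\beta_e)$.

*Step 2: lowering $r_e$ preserves the observed tables.* Let $t=\min(\alpha_e,\beta_e)<r_e$. By Step 1, $A_e$ or $B_e$ has rank at most $t$. There is then a projection $\pi$ of rank $t$ with $\pi\mathbf 1=\mathbf 1$ and $A_e\pi B_e^T=A_eB_e^T$. In the first case, choose its image to contain $\mathbf 1$ and its kernel to lie in $\ker A_e$. In the second, choose its image to contain the column space of $B_e^T$.

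Take a basis of the image whose sum is $\mathbf 1$, and use it as the columns of a matrix $K$. Then $\pi=KH$, where the rows of both $K$ and $H$ sum to one. Absorb $K$ into the table of the link and $H$ into the table of $Z$. This gives the same observed table with a link of $t$ states. The reverse inclusion follows by leaving states unused.

When the lowering stops, every $\tilde A_e$ and $\tilde B_e$ generically has full column rank. Kronecker products preserve this property. By induction on the size of a side, every $A_e$ and $B_e$ has it too.

*Step 3: cutting at a link.* Fix $e$, and write $A$, $B$, $r$ for $A_e$, $B_e$, $r_e$. At a generic point, let $\mathcal A$ and $\mathcal B$ be the spaces of directional derivatives of $A$ and $B$. These depend on disjoint sets of parameters. So the column space of the Jacobian is $\mathcal AB^T+A\mathcal B^T$, and the summands have dimensions $\dim\mathcal A$ and $\dim\mathcal B$.

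Suppose $\dot AB^T=A\dot B^T$. Full column rank gives $\dot A=AH$ and $\dot B^T=HB^T$ for a unique $r\times r$ matrix $H$. Since $\dot B^T\mathbf 1=0$, we have $H\mathbf 1=0$. Conversely, every such $H$ occurs, because $I+\varepsilon H$ can be absorbed into the table of the link or into that of $Z$. The intersection of the two summands therefore has dimension $r(r-1)$.

Let $M^-$ be the side of $X$ with the link as an observed leaf, and $M^+$ the side of $Z$ with the link as an observed root. Then $de(M^-)=\dim\mathcal A$ and $de(M^+)=\dim\mathcal B+r-1$. Hence
$$de(M)=de(M^-)+de(M^+)-(r^2-1).\tag{4}$$
In the two parts, the observed link contributes an invertible diagonal matrix in place of $A$ or $B$. So the full-rank property persists, and we can cut at every link.

*Step 4: the pieces.* One piece remains for each node $X$. It consists of $X$ and its links, and all the links are observed. Its effective dimension is $\sum_{e\text{ into }X}(r_e-1)$ plus the dimension of the family of conditional tables given the incoming links. We show that the latter is $\lambda_X$. For observed $X$ this is a parameter count.

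For latent $X$, the family depends on the incoming links only through $q_X$. If $q_X\le|X|$, replace them by one observed root with $q_X$ states. This adds $q_X-1$ dimensions and gives $L_X$ with its root moved. So the dimension is $\lambda_X$.

If $q_X>|X|$, the first $|X|$ rows of the table of $X$ generically form an invertible matrix. The other rows are arbitrary affine combinations of them. Thus the conditional table consists of a table $F$ with $|X|$ rows, followed by $q_X-|X|$ arbitrary points in the affine span of the rows of $F$. That span has dimension $s_X-1$, and again we obtain $\lambda_X$.

Summing over the pieces and using (4) gives the formula. Each lowering step decreases $\sum_er_e$, so there are polynomially many steps. Each $L_X$ has polynomial size, and Lemma 2, with repetition to reduce the error probability, gives the running time. □

## 7. Concluding Remarks

The reduction of effective dimensions to LC models extends from trees to all polytrees. Unless NP = RP, no reduction that is polynomial in the size of the network extends to trees with one additional binary node. The obstruction is the flattening rank of an HLC model, which is a minimum cut when all cardinalities are equal and is #P-hard to compute in general.

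Two questions remain. Our cardinalities grow polynomially, and we do not know whether Theorem 1 holds when they are bounded by a constant. Also, Corollary 1 concerns polynomial equations only. It does not determine the complexity of deciding whether one HLC model can represent every distribution of another.
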